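# The Costate and the Measure Multiplier as Derivatives of the Value Function under State Constraints of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

We study the value function along an optimal trajectory that meets state constraints of arbitrary orders on an arbitrary set of times. We assume that the trajectory has a normal multiplier, that the Hamiltonian is smooth and nondegenerate at the contact times, and that the value function has a quadratic lower bound at the initial state. Outside a countable set of times, the derivative of the value function in inward directions is then minus the costate. If moreover the trajectory does not branch, we compute the next term at almost every time at which a single constraint, of order $k$, is active. Its exponent is $1+1/(2k)$ and its coefficient determines the density of the measure multiplier.

## 1. Introduction

Let $t_0<T$, let $x_0\in\mathbf R^n$ and let $U\subset\mathbf R^d$ be closed. We are given dynamics $f$, a running cost $L$, a terminal cost $\psi$ and finitely many scalar functions $g_i$. The control system is

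$$
\begin{cases}x'=f(t,x,u),\quad u(t)\in U&\text{a.e.},\\ g_i(t,x(t))\le0&\text{for all } i \text{ and } t.\end{cases}\tag{1.1}
$$

A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, which satisfies the first line and makes $L(\cdot,x,u)$ integrable. It is *admissible* if it also satisfies the second line. The value function is

$$
V(t,y)=\inf\Big\{\int_t^TL(s,x,u)\,ds+\psi(x(T))\ \Big|\ (x,u)\text{ admissible on }[t,T],\ x(t)=y\Big\},\tag{1.2}
$$

with $\inf\emptyset=+\infty$. Mayer's problem is the case $L=0$. Set

$$
\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle-L(t,x,u),\qquad H(t,x,p)=\sup_{u\in U}\mathcal H(t,x,p,u).
$$

Let $(\bar x,\bar u)$ be optimal for $(t_0,x_0)$. In its normal form, the maximum principle (see [9]) provides a *costate* $q$ of bounded variation and finite measures $\mu_i\ge0$ such that

(i) $dq=-\mathcal H_x(t,\bar x,q,\bar u)\,dt+\sum_i\nabla g_i(t,\bar x)\,d\mu_i$ on $(t_0,T)$,

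(ii) $\mathcal H(t,\bar x,q,\bar u)=H(t,\bar x,q)$ a.e.,

(iii) $\operatorname{supp}\mu_i\subset\{t\mid g_i(t,\bar x(t))=0\}$,

(iv) $-q(T-)=\nabla\psi(\bar x(T))+\sum_i\mu_i(\{T\})\nabla g_i(T,\bar x(T))$.

Here $\nabla$ is the gradient in $x$. We call $(q,\mu)$ a *normal multiplier*.

Without state constraints, and for smooth $V$, one has

$$
-q(t)=\nabla V(t,\bar x(t)).\tag{1.3}
$$

For nonsmooth $V$ this becomes an inclusion in the generalized gradient (see [11]) or in the superdifferential (see [7], [16]):

$$
-q(t)\in\partial_+V_x(t,\bar x(t)).\tag{1.4}
$$

In [14] K.-E. Kim proposed to treat state constraints by restricting the superdifferential to a cone of inward directions. Under invariance and strict feasibility conditions on the linearized system, Kim obtained an inclusion for a corrected adjoint vector. Inclusions for a suitably chosen costate were proved later in [8], [13] and [3]. For first order Lagrangians in a smooth domain, P. Cannarsa, R. Capuani and P. Cardaliaguet [6] proved (1.4) up to the boundary, with a remainder bounded above by $C|y-\bar x(t)|^{3/2}$.

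Much of this theory relies on velocities pointing into the constraint set. None exist at a contact point when the constraint has order $k\ge2$, that is, when the control first appears in its $k$-th time derivative. An obstacle for a system steered by its acceleration is an example. The function $V$ is then discontinuous at the contact point and (1.4) is false. One way around a lack of controllability is to replace $V$ by an auxiliary Lipschitz function (see [4]).

We work with $V$ itself, and show that Kim's cone restores (1.3) at every order. Suppose that $H$ is smooth and nondegenerate at the contact times, and that $V(t_0,\cdot)$ has a quadratic lower bound at $x_0$. Then (1.3) holds in all inward directions at every $t\in(t_0,T)$ that is not an atom of $\mu$ (Theorem 3.4).

Our main result, Theorem 4.2, identifies the next term. Suppose in addition that $\bar x$ does not branch. At almost every time at which just one constraint $g$, of order $k$, is active, and for $\xi=-\langle\nabla g,\zeta\rangle>0$, it gives

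$$
\begin{aligned}
V(t,\bar x(t)+h\zeta)={}&V(t,\bar x(t))-h\langle q(t),\zeta\rangle\\
&+c_k\,A(t)^{-\frac1{2k}}\,\mu'(t)^{1-\frac1{2k}}\,(h\xi)^{1+\frac1{2k}}+o\big(h^{1+\frac1{2k}}\big).
\end{aligned}\tag{1.5}
$$

The constant $c_k>0$ depends only on $k$, and $A(t)$ is a second derivative of $H$ in $p$. Thus the value function at one time determines both the costate and the density of $\mu$ at that time.

More generally, when all active constraints have positive densities, the rescaled remainder converges to the value function of a model problem of the type studied by H. Robbins [15] and by V. V. Dikusar and A. A. Milyutin [12]. We assume neither finitely many junctions nor a second order sufficient condition.

A scalar first order instance of the $3/2$ law is known for borrowing constraints (see [2]). To our knowledge, Theorem 3.4 is new for $k\ge2$, and (1.5) is new in this generality even for $k=1$.

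## 2. Hypotheses and Definitions

We fix an optimal process $(\bar x,\bar u)$ with $\bar u$ bounded and, as in [14], a normal multiplier $(q,\mu)$. We take $q$ right continuous on $[t_0,T)$, and put $q(t_0-)=q(t_0+)$ and $q(T)=q(T+)=q(T-)$. Let $I(t)=\{i\mid g_i(t,\bar x(t))=0\}$. We call $t$ a *contact time* if $I(t)\neq\emptyset$. The following hypotheses hold throughout.

**(H1)** $f,L,f_x,L_x$ are continuous, $f_x,L_x$ are Lipschitz in $x$ on bounded sets, and $\psi$ is $C^2$.

**(H2)** For each $i$ there are $k_i\ge1$ and $C^2$ functions $g_i^0=g_i,\ g_i^1,\dots,g_i^{k_i-1}$ of $(t,x)$ such that, for all $(t,x,u)$,

$$
\partial_tg_i^j+\langle\nabla g_i^j,f(t,x,u)\rangle=g_i^{j+1},\qquad 0\le j\le k_i-2.
$$

We write $\gamma_i=g_i^{k_i-1}$ and $n_i(t)=\nabla\gamma_i(t,\bar x(t))$.

**(H3)** For each contact time $t$, near each of the points $(t,\bar x(t),q(t\pm))$, the supremum defining $H$ is attained, and $H$ is continuous together with its first and second derivatives in $(x,p)$. The matrices

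$$
A(t\pm)=\big(\langle n_i(t),H_{pp}(t,\bar x(t),q(t\pm))\,n_j(t)\rangle\big)_{i,j\in I(t)}
$$

are positive definite.

**Remark 2.1.** Suppose that the data are smooth, $U$ is compact, and $\mathcal H$ has a unique maximizer, which is interior and nondegenerate. Then $H_{pp}=f_u(-\mathcal H_{uu})^{-1}f_u^*$, and (H3) is the usual linear independence of the vectors $f_u^*n_i$ (see [5]). But (H3) also allows controls on the boundary of $U$, and it imposes nothing away from the contact times.

For $y\in\mathbf R^n$ define the polynomials

$$
P_i^{t,y}(\sigma)=\sum_{j<k_i}\big(g_i^j(t,\bar x(t))-g_i^j(t,y)\big)\frac{\sigma^j}{j!}
$$

and the remainders

$$
R^\pm(t,y)=V(t,y)-V(t,\bar x(t))+\langle q(t\pm),y-\bar x(t)\rangle .
$$

Let $M(t)=\{y\mid P_i^{t,y}=0\ \ \forall i\in I(t)\}$. The next two conditions are used only where stated.

**(S)** There is $C$ such that $R^+(t_0,y)\ge-C|y-x_0|^2$ for all $y\in M(t_0)$ near $x_0$.

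**(N$_t$)** (*No branching at $t$.*) Each $V(s,\cdot)$ is lower semicontinuous. Every sequence of admissible processes on $[t,T]$, whose initial states tend to $\bar x(t)$ and whose costs tend to $V(t,\bar x(t))$, has trajectories converging to $\bar x$ uniformly on some interval $[t,t+r_0]$, $r_0>0$.

**Remark 2.2.** If $I(t_0)=\emptyset$, Lemma 3.3 shows that $-q(t_0)$ is a supergradient of $V(t_0,\cdot)$ at $x_0$. Then (S) says exactly that there is a proximal subgradient at $x_0$. Such points are dense in the domain of a proper lower semicontinuous function (see [10]). Proposition 3.6 derives (S) from controllability.

Suppose that $U$ is compact, $f$ has linear growth in $x$, and the sets $\{(f,L+\lambda)\mid u\in U,\ \lambda\ge0\}$ are convex. If $\bar x$ is the only optimal trajectory for $(t_0,x_0)$, then Filippov's compactness theorem gives (N$_t$) for every $t<T$.

**Definition 2.3** (see [14]). Let $\varphi$ be an extended real function, finite at $y$. Denote by $D_\downarrow\varphi(y)(\zeta)$ and $D_\uparrow\varphi(y)(\zeta)$ the upper and lower limits of $(\varphi(y+h\zeta')-\varphi(y))/h$ as $h\to0^+$ and $\zeta'\to\zeta$. For a set $E$ of directions put

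$$
\begin{aligned}
\partial_+^E\varphi(y)&=\{p\mid D_\downarrow\varphi(y)(\zeta)\le\langle p,\zeta\rangle\ \ \forall\zeta\in E\},\\
\partial_-^E\varphi(y)&=\{p\mid D_\uparrow\varphi(y)(\zeta)\ge\langle p,\zeta\rangle\ \ \forall\zeta\in E\}.
\end{aligned}
$$

We write $\partial^E_\pm V_x$ when $\varphi=V(t,\cdot)$. The cone of inward directions is

$$
E(t)=\{\zeta\mid\langle\nabla g_i(t,\bar x(t)),\zeta\rangle<0\ \ \forall i\in I(t)\}.
$$

Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$, and set $\omega(a)=\min(a,a^2)$. The *jet* at $c$ of a family $D=(D_i)$ of functions consists of the Taylor polynomials of degree $k_i-1$ of the $D_i(c+\cdot)$.

In Section 4 we need a one-sided version of the maximal function truncation of [1].

**Lemma 2.4.** *Let $K$ be an open interval of length at most $1$, let $D_i\in W^{k_i,1}(K)$, $v=(D_i^{(k_i)})$, $\int_K\omega(|v|)\le\theta$ and $0<\eta\le1$. There is a set $B$ with $|B|\le C\theta$ such that, for any $a<b$ in $K\setminus B$, some family $\tilde D_i\in W^{k_i,\infty}(a,b)$ has the same jets as $D$ at $a$ and $b$ and satisfies*

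$$
D_i\le\tilde D_i\le D_i+C\theta,\qquad|\tilde v|\le\eta,\qquad\int_a^b|\tilde v|^2\le C\theta .
$$

*Here $\tilde v=(\tilde D_i^{(k_i)})$, and $C$ depends only on $\eta$ and the list of orders.*

**Proof.** Let $\lambda>0$ be a small multiple of $\eta$. Let $B$ be the open set where the uncentered maximal function of $|v|1_K$ exceeds $\lambda$. The weak type inequality gives

$$
|B|\le\frac C\lambda\int_{\{|v|>\lambda/2\}}|v|\le C\theta .
$$

Off $B$ we have $|v|\le\lambda$ a.e., and there we keep $\tilde D=D$.

Let $(c,d)\subset[a,b]$ be a component of $B$. Add $\lambda(s-c)^{k_i}$ to the Taylor polynomial of degree $k_i-1$ of $D_i$ at $c$, and call the result $Z_c$. Define $Z_d$ likewise, using $\lambda(d-s)^{k_i}$. Since $\int_c^s|v|\le\lambda(s-c)$ and $\int_s^d|v|\le\lambda(d-s)$, both polynomials dominate $D_i$ on $[c,d]$. For $j<k_i$, their $j$-th derivatives differ from $D_i^{(j)}$ by at most $C\lambda(d-c)^{k_i-j}$. On $(c,d)$ put

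$$
\tilde D_i=Z_d+\chi\Big(\frac{s-c}{d-c}\Big)(Z_c-Z_d).
$$

This preserves the jets at $c$ and $d$. It gives $0\le\tilde D_i-D_i\le C\lambda|B|$ and $|\tilde v|\le C\lambda\le\eta$. The sum of the corrections over all components converges in $W^{k_i,1}$. Finally $\int|\tilde v|^2\le\theta+\eta^2|B|$. □

## 3. Relationship between the Value Function and the Costate

**Notations.** A *chart* at $\tau$ is a small compact interval $J$ which is a neighborhood of $\tau$ in $[t_0,T]$, together with the index set $I=I(\tau)$. We take $J$ so small that the constraints outside $I$ are inactive on it. If $I\ne\emptyset$, we also require that the attainment and smoothness in (H3) hold uniformly in a tube around $(s,\bar x(s),q(s))$, $s\in J$, and that the matrices $A(s)$ formed with the indices in $I$ are uniformly positive definite. This is possible because $q$ has one-sided limits. Constants may depend on the chart.

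For a process $(x,u)$ on $[a,b]\subset J$ and for $i\in I$, set

$$
\delta=x-\bar x,\qquad\Delta_i=g_i(\cdot,\bar x)-g_i(\cdot,x),\qquad v_i=\Delta_i^{(k_i)},
$$

$$
G(a,b)=\int_a^b\big(L(s,x,u)-L(s,\bar x,\bar u)\big)ds+\langle q(a+),\delta(a)\rangle-\langle q(b-),\delta(b)\rangle .
$$

We consider only processes for which the supremum norm $\|\delta\|$ is small. By (H2), the jet of $\Delta$ at $s$ is $P^{s,x(s)}$, and

$$
v_i=-\langle\nabla\gamma_i(s,x),\delta'\rangle+O(|\delta|).\tag{3.1}
$$

The process is admissible exactly when $\Delta_i\ge g_i(\cdot,\bar x)$ for $i\in I$. In that case the dynamic programming principle gives

$$
R^+(a,x(a))\le G(a,b)+R^-(b,x(b)).\tag{3.2}
$$

**Lemma 3.1.** *If $I=\emptyset$ and $u=\bar u$, then $G(a,b)=O(\|\delta\|^2)$. If $I\neq\emptyset$, put $e=H(s,x,q)-\mathcal H(s,x,q,u)\ge0$. Then*

$$
G(a,b)=\int_a^be\,ds+\int_{(a,b)}\Delta\cdot d\mu+O(\|\delta\|^2).\tag{3.3}
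$$

*For every $\pi\in\mathbf R^n$,*

$$
e\ge\langle\pi,x'\rangle-H(s,x,q+\pi)+H(s,x,q),\tag{3.4}
$$

*with equality if $u(s)$ maximizes $\mathcal H(s,x,q+\pi,\cdot)$. Moreover*

$$
\omega\big(|x'-H_p(s,x,q)|\big)\le Ce,\qquad\omega(|v|)\le C(e+|\delta|^2).\tag{3.5}
$$

**Proof.** Write $L=\langle q,x'\rangle-\mathcal H$ and integrate by parts using (i):

$$
\begin{aligned}
G(a,b)={}&\int_a^b\big[\mathcal H(s,\bar x,q,\bar u)+\langle\mathcal H_x(s,\bar x,q,\bar u),\delta\rangle-\mathcal H(s,x,q,u)\big]ds\\
&-\sum_i\int_{(a,b)}\langle\nabla g_i(s,\bar x),\delta\rangle\,d\mu_i .
\end{aligned}
$$

The first assertion follows from (H1). Where $H$ is differentiable, every maximizing control satisfies $H_x=\mathcal H_x$ and $H_p=f$. So for $I\ne\emptyset$ the bracket is $e+O(|\delta|^2)$. Also $-\langle\nabla g_i,\delta\rangle=\Delta_i+O(|\delta|^2)$. This proves (3.3).

Inequality (3.4) restates $H(s,x,q+\pi)\ge\mathcal H(s,x,q+\pi,u)$. With $\beta=x'-H_p(s,x,q)$, it gives $e\ge\langle\pi,\beta\rangle-C|\pi|^2$ for small $\pi$. Take $\pi=c\beta/\max(1,|\beta|)$ with $c>0$ small to get the first part of (3.5). The second follows from (3.1) and $\delta'=\beta+O(|\delta|)$. □

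The next lemma lets us prescribe $\Delta$, forward or backward in time. It is a form of input-output linearization.

**Lemma 3.2.** *For each chart there are $\eta,C>0$ with the following property. Let $[a,b]\subset J$, $c\in\{a,b\}$ and $|y-\bar x(c)|\le\eta$. Let $D_i\in W^{k_i,\infty}(a,b)$, $i\in I$, have the jet $P^{c,y}$ at $c$, and let $v=(D_i^{(k_i)})$ satisfy $|v|\le\eta$. Then there is a process on $[a,b]$ with $x(c)=y$, $\Delta=D$ and*

$$
\|\delta\|\le C\Big(|\delta(c)|+\int_a^b|v|\Big),\qquad
G(a,b)\le\int_{(a,b)}D\cdot d\mu+C\int_a^b|v|^2+C|\delta(c)|^2.\tag{3.6}
$$

*It is admissible if $D_i\ge g_i(\cdot,\bar x)$ for $i\in I$. If $I\ne\emptyset$, then, uniformly in $s$ as $|\delta|+|v|\to0$,*

$$
e=\tfrac12\langle A(s)^{-1}v,v\rangle+o(|v|^2)+O(|\delta|^2+|\delta||v|).\tag{3.7}
$$

**Proof.** If $I=\emptyset$, use the control $\bar u$. Otherwise consider, for small $w\in\mathbf R^I$, the velocity

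$$
x'=H_p\Big(s,x,q(s)-\sum_{i\in I}w_in_i(s)\Big).\tag{3.8}
$$

It produces a value $\Theta(s,x,w)$ of $(\Delta_i^{(k_i)})$. The derivatives of $\Theta$ in $(x,w)$ are bounded and equicontinuous, and

$$
\Theta(s,\bar x(s),0)=0,\qquad\partial_w\Theta(s,\bar x(s),0)=A(s).
$$

By the implicit function theorem, $\Theta=v$ has a solution $w(s,x,v)$, measurable in $s$ and uniformly Lipschitz in $(x,v)$, with $w=A(s)^{-1}v+o(|v|)+O(|\delta|)$.

Insert it in (3.8) and solve from $x(c)=y$. Then $|\delta'|\le C(|\delta|+|v|)$. Gronwall's lemma gives the bound on $\|\delta\|$, and keeps the solution in the tube if $\eta$ is small. A measurable selection of maximizing controls makes $x$ a process.

The families $\Delta$ and $D$ have the same jet at $c$ and the same highest derivatives, so they coincide. Equality in (3.4) gives $e=\frac12\langle A(s)w,w\rangle+o(|w|^2)$. This proves (3.7), and the bound on $G$ follows from (3.3). □

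**Lemma 3.3.** *For each chart there are $\eta,C>0$ such that, if $s\in J$, $|y-\bar x(s)|\le\eta$ and $P_i^{s,y}=0$ for all $i\in I$, then*

$$
R^\pm(s,y)\le C|y-\bar x(s)|^2 .
$$

*Under (S) we also have $R^\pm(s,y)\ge-C|y-\bar x(s)|^2$.*

**Proof.** On $M(s)$ we have $\langle\nabla g_i,y-\bar x(s)\rangle=O(|y-\bar x(s)|^2)$ for $i\in I(s)$. The jump of $q$ at $s$ is a combination of these gradients, so $R^+-R^-=O(|y-\bar x(s)|^2)$ there.

Call $s$ an *upper time* if the upper estimate holds on $M(s)$ near $\bar x(s)$, with constants depending on $s$. Define *lower times* likewise. By (iv), $T$ is an upper time. Under (S), $t_0$ is a lower time.

Let $c\ne c'$ lie in one chart, and let $y\in M(c)$ be close to $\bar x(c)$. Fix $r<|c-c'|$ so small that the constraints inactive at $c$ remain inactive within distance $r$ of $c$. Take

$$
D_i(s)=\chi(|s-c|/r)\,P_i^{c,y}(s-c).\tag{3.9}
$$

For $i\in I(c)$ this is zero. For the other indices it is $O(|y-\bar x(c)|)$, together with its derivatives, and it is supported where the constraint is inactive. Lemma 3.2 gives an admissible process between $c$ and $c'$ with

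$$
x(c)=y,\qquad x(c')\in M(c'),\qquad\|\delta\|\le C|\delta(c)|,\qquad G\le C|\delta(c)|^2.
$$

By (3.2), $c$ is an upper time if $c'>c$ is one, and $c$ is a lower time if $c'<c$ is one. By compactness, any two times are joined by finitely many such steps. So all times are upper times, and under (S) all are lower times.

To obtain constants uniform in $s\in J$, apply Lemma 3.2 with $D=0$ between $s$ and the appropriate endpoint of $J$, and use the estimate at that endpoint. □

**Theorem 3.4.** *Assume (H1)–(H3) and let $t\in(t_0,T)$.*

*(a) The open cone $E(t)$ is nonempty, and $-q(t+)\in\partial_+^{E(t)}V_x(t,\bar x(t))$.*

*(b) Under (S), $-q(t-)\in\partial_-^{E(t)}V_x(t,\bar x(t))$. If also $\mu(\{t\})=0$, then*

$$
\lim_{h\to0^+,\ \zeta'\to\zeta}\frac{V(t,\bar x(t)+h\zeta')-V(t,\bar x(t))}h=-\langle q(t),\zeta\rangle\qquad\forall\zeta\in E(t).
$$

*(c) If $k_i\ge2$ for some $i\in I(t)$, then $V(t,\cdot)=+\infty$ at points arbitrarily close to $\bar x(t)$ that satisfy all the constraints. In particular the ordinary superdifferential is empty.*

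**Proof.** Take a chart at $t$. We first show that every small jet $P$ equals $P^{t,y}$ for some $y$ with

$$
|y-\bar x(t)|\le C|P|.\tag{3.10}
$$

Fix a small $r$. Apply Lemma 3.2 on $[t-r,t]$, starting from $\bar x(t-r)$, with $D_i(s)=\chi((t-s)/r)P_i(s-t)$, and take $y=x(t)$. This proves (3.10). It follows that the differential of $y\mapsto P^{t,y}$ at $\bar x(t)$ is onto, so $E(t)\ne\emptyset$.

Let $k_i\ge2$ with $i\in I(t)$. The $C^1$ function $g_i(\cdot,\bar x)$ has a maximum at $t$, so $g_i^1(t,\bar x(t))=0$. By (3.10) there are points $y$ near $\bar x(t)$ at which all active constraints vanish and $g_i^1(t,y)>0$. No admissible process starts there. This proves (c).

Now let $\zeta\in E(t)$, $\zeta_h\to\zeta$, $c_h\to t$ and $y_h=\bar x(c_h)+h\zeta_h$. For $i\in I(t)$, the coefficients of $P_i^{c_h,y_h}$ are $O(h)$, and its constant term is at least a positive multiple of $h$. So for small fixed $r$ and small $h$, the functions (3.9) formed at $(c_h,y_h)$ satisfy

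$$
0\le D_i\le Ch,\qquad|v|\le Chr^{-k},
$$

where $k$ bounds the orders. Apply Lemma 3.2 on $[c_h,c_h+r]$. The jet vanishes at the right endpoint, so (3.2), (3.6) and Lemma 3.3 give

$$
R^+(c_h,y_h)\le Ch\,|\mu|\big((c_h,c_h+r)\big)+Ch^2r^{1-2k}.\tag{3.11}
$$

Under (S), the same construction backward on $[c_h-r,c_h]$ gives

$$
R^-(c_h,y_h)\ge-Ch\,|\mu|\big((c_h-r,c_h)\big)-Ch^2r^{1-2k}.\tag{3.12}
$$

The constants do not depend on $r$. Take $c_h=t$, divide by $h$, and let first $h\to0$ and then $r\to0$. This proves (a) and (b). □

The Hamiltonian is the corresponding derivative in time. Following [14], set

$$
\mathcal E(t)=\{(\alpha,\alpha\bar x'(t)+\zeta)\mid\alpha\in\mathbf R,\ \zeta\in E(t)\}.
$$

**Theorem 3.5.** *Assume (H1)–(H3). For almost all $t$,*

$$
\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial_+^{\mathcal E(t)}V(t,\bar x(t)).
$$

*Under (S) the same vector also belongs to $\partial_-^{\mathcal E(t)}V(t,\bar x(t))$.*

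**Proof.** For almost all $t$ we have $\mu(\{t\})=0$, $\bar x$ is differentiable at $t$, and $V(\cdot,\bar x(\cdot))$ has the derivative $-L=H-\langle q,\bar x'\rangle$. Let

$$
(c_h,y_h)=(t,\bar x(t))+h(\alpha,\alpha\bar x'(t)+\zeta)+o(h).
$$

Then $y_h=\bar x(c_h)+h\zeta+o(h)$ and $q(c_h\pm)\to q(t)$. Hence

$$
V(c_h,y_h)-V(t,\bar x(t))=h\big(\alpha H-\langle q(t),\alpha\bar x'(t)+\zeta\rangle\big)+R^\pm(c_h,y_h)+o(h).
$$

Conclude by (3.11) and (3.12), since $|\mu|([t-r,t+r])\to0$ as $r\to0$. □

**Proposition 3.6.** *Let $t_1\in(t_0,T)$. Suppose that no constraint is active on $[t_0,t_1]$, and that the attainment and smoothness in (H3) hold along $(\bar x,q)$ there. If the linear system $z'=H_{px}z+H_{pp}\pi$, with control $\pi$, is controllable on $[t_0,t_1]$, then (S) holds with $(t_1,\bar x(t_1))$ as initial point.*

**Proof.** Choose continuous $\pi_1,\dots,\pi_n$ steering $0$ to a basis of $\mathbf R^n$. Solve

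$$
x'=H_p\Big(s,x,q+\sum_j\lambda_j\pi_j\Big),\qquad x(t_0)=x_0 .
$$

The map $\lambda\mapsto x(t_1)$ is a local diffeomorphism at $0$. The computation in Lemma 3.1 gives $G(t_0,t_1)=O(|\lambda|^2)$. Now apply (3.2) with $R^+(t_0,x_0)=0$. □

For example, consider $y^{(k)}=u$ with unrestricted $u$ and a smooth Lagrangian that is uniformly convex in $u$. The linear system is then a chain of integrators with feedback, and is controllable on every interval. If $I(t_0)=\emptyset$, condition (S) can therefore be omitted from the theorems of this paper for such problems.

## 4. Relationship between the Value Function and the Measure Multiplier

Fix a contact time $t\in(t_0,T)$ and a chart at $t$. Set

$$
I=I(t),\qquad k=\max_{i\in I}k_i,\qquad I^*=\{i\in I\mid k_i=k\},\qquad A=A(t+).
$$

Assume that the finite limits

$$
m_i=\lim_{r\to0^+}\mu_i\big((t,t+r)\big)/r,\qquad i\in I,\tag{4.1}
$$

exist. This is so for almost every $t$.

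Let $Q=(Q_i)_{i\in I}$ be polynomials with $\deg Q_i<k_i$ and $Q_i(0)>0$. We say that points $y_\varepsilon$, indexed by a sequence $\varepsilon\to0^+$, have *shape* $Q$ if

$$
|y_\varepsilon-\bar x(t)|=O(\varepsilon^{k+1}),\qquad\varepsilon^{-2k}P_i^{t,y_\varepsilon}(\varepsilon\sigma)\to Q_i(\sigma)\quad(i\in I).
$$

Every such $Q$ occurs, by (3.10). The model problem is

$$
\Phi(Q)=\inf\int_0^\infty\Big(\sum_{i\in I^*}m_iY_i+\tfrac12\langle A^{-1}Y^{(k)},Y^{(k)}\rangle\Big)d\sigma.\tag{4.2}
$$

Here $Y\in W^{k,2}_{\rm loc}([0,\infty);\mathbf R^I)$ and $Y_i\equiv0$ for $i\notin I^*$. For $i\in I^*$, $Y_i$ is nonnegative and has the jet $Q_i$ at $0$.

**Lemma 4.1.** *$\Phi(Q)$ is finite. It is unchanged if $Y$ is required to be smooth with bounded support.*

**Proof.** Multiplying the $Q_i$, $i\in I^*$, by a narrow cutoff gives a competitor of finite cost.

Let $Y$ have finite cost. If $m_i>0$, then $Y_i\in L^1$ and $Y_i^{(k)}\in L^2$, so the norm of $Y_i$ in $W^{k,2}(N,N+1)$ tends to $0$. In this case multiply $Y_i$ by $\chi(\sigma-N)$. If $m_i=0$, then $Y_i^{(k)}\in L^2$ gives $Y_i^{(j)}=o(\sigma^{k-j-1/2})$ for $j<k$, and we multiply by $\chi(\sigma/N-1)$. In both cases the $k$-th derivatives converge in $L^2$ as $N\to\infty$, and the costs converge.

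Finally extend $Y_i$ by $Q_i$ to the left of $0$ and mollify. Restore the initial jet by a small correction supported near $0$, where $Y_i$ is bounded away from zero. □

**Theorem 4.2.** *Assume (H1)–(H3) and (4.1), and let $y_\varepsilon$ have shape $Q$.*

*(a) We have $\limsup\varepsilon^{-2k-1}R^+(t,y_\varepsilon)\le\Phi(Q)$.*

*(b) If (S) holds and $\mu_i([t-r,t])/r\to m_i$ for $i\in I$, then*

$$
\liminf\varepsilon^{-2k-1}R^+(t,y_\varepsilon)\ge-\Phi(Q(-\,\cdot)).
$$

*(c) If (S) and (N$_t$) hold and $m_i>0$ for all $i\in I$, then*

$$
V(t,y_\varepsilon)=V(t,\bar x(t))-\langle q(t+),y_\varepsilon-\bar x(t)\rangle+\varepsilon^{2k+1}\Phi(Q)+o(\varepsilon^{2k+1}).
$$

**Proof of (a) and (b).** Let $Y$ be a smooth competitor with bounded support, and write $P_i=P_i^{t,y_\varepsilon}$. Choose $\sigma_0>0$ so that $Y_i>0$ on $[0,\sigma_0]$ for $i\in I^*$. For these indices put

$$
D_i(t+\varepsilon\sigma)=\varepsilon^{2k}Y_i(\sigma)+\chi(\sigma/\sigma_0)\big(P_i(\varepsilon\sigma)-\varepsilon^{2k}Q_i(\sigma)\big).
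$$

For $i\notin I^*$ put $D_i(t+s)=\chi(s/\varepsilon_i)P_i(s)$, where $\varepsilon_i=\varepsilon^{k/k_i}=o(\varepsilon)$.

For small $\varepsilon$, all the $D_i$ are nonnegative and have the required jet at $t$. They vanish after a time $O(\varepsilon)$, and $v=O(\varepsilon^k)$. For $i\in I^*$ we have $\varepsilon^{-2k}D_i(t+\varepsilon\,\cdot)\to Y_i$ in $C^k$. For $i\notin I^*$,

$$
\int v_i^2+\int_{s>t} D_i\,d\mu_i=O(\varepsilon^{2k}\varepsilon_i)=o(\varepsilon^{2k+1}).
$$

Lemma 3.2 gives an admissible process from $y_\varepsilon$, on an interval of length $O(\varepsilon)$, with $\|\delta\|=O(\varepsilon^{k+1})$. By (3.3), (3.7) and (4.1), $\varepsilon^{-2k-1}G$ tends to the cost of $Y$ in (4.2). At the final time the jet is zero, so $R^-\le C\varepsilon^{2k+2}$ there by Lemma 3.3. Now (3.2) and Lemma 4.1 give (a).

Under the hypotheses of (b), $q$ is continuous at $t$. Perform the same construction backward from $t$, with a competitor for $Q(-\,\cdot)$. At the initial time of the resulting process, Lemma 3.3 gives $R^+\ge-C\varepsilon^{2k+2}$. Then (3.2) gives (b).

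**Proof of (c).** By (a), only the lower bound remains. We will find a point on a nearly optimal trajectory that can also be reached cheaply from a point with zero jet. Lemma 3.3 then bounds what the trajectory can gain afterwards.

Pass to a subsequence realizing the lower limit of $\varepsilon^{-2k-1}R^+(t,y_\varepsilon)$. By (a) and lower semicontinuity, $V(t,y_\varepsilon)\to V(t,\bar x(t))$. Choose an admissible process $(x,u)$ from $(t,y_\varepsilon)$ with cost at most $V(t,y_\varepsilon)+\varepsilon^{2k+2}$. For $b>t$ we then have

$$
G(t,b)+R^-(b,x(b))\le R^+(t,y_\varepsilon)+\varepsilon^{2k+2}.\tag{4.3}
$$

By (N$_t$), $\delta\to0$ uniformly on some $[t,t+r_0]\subset J$. On this interval define

$$
d\nu=e\,ds+\sum_{i\in I}\Delta_i\,d\mu_i .
$$

Every term is nonnegative, because $\Delta_i=-g_i(\cdot,x)\ge0$ on $\operatorname{supp}\mu_i$.

Fix a large integer $N$. The constants $C$ below do not depend on $N$ or $\varepsilon$, and the estimates hold for $\varepsilon$ small in terms of $N$.

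*1st step: choice of a scale.* By (4.1) we can fix $0<r\le\min(r_0,1/N)$ with the following property. For every $\rho\le r$, each open subinterval of $(t,t+\rho)$ of length $\rho/(4kN)$ has $\mu_i$-measure at least $m_i/2$ times its length.

Set

$$
F(\rho)=\varepsilon^{2k+1}+\nu\big((t,t+\rho)\big).
$$

Use (4.3) with $b=t+r$, together with (3.3) and the lower semicontinuity of $V(t+r,\cdot)$. This gives $F(r)\to0$.

Choose $\rho=\rho_\varepsilon\in(0,r]$ at which $F(\rho)/\rho^{2k+1}$ is at most twice its infimum over $(0,r]$, which is positive. Then

$$
F(\rho)/\rho^{2k+1}\to0,\qquad\rho/\varepsilon\to\infty,\qquad F(\rho)\le2^{2k+2}F(\rho/2).\tag{4.4}
$$

Put $\theta=F(\rho)/N$. On an interval of length $\ell$, every function $\beta$ satisfies

$$
\int|\beta|\le\int\omega(|\beta|)+\Big(\ell\int\omega(|\beta|)\Big)^{1/2}.\tag{4.5}
$$

Apply this to $\beta=x'-H_p(s,x,q)$. By (3.5) and Gronwall's lemma,

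$$
\sup_{[t,t+\rho]}|\delta|^2\le C\big(\varepsilon^{2k+2}+\rho F(\rho)\big)\le C\rho F(\rho)\le C\theta.\tag{4.6}
$$

*2nd step: an interval of small energy.* We use De Giorgi's averaging device. Divide $(t+\rho/2,t+\rho)$ into $N$ open intervals of length $\ell=\rho/(2N)$. One of them, $K$, satisfies $\nu(K)\le\theta$. By (4.4), $\theta=o(\ell^{2k+1})$. Hence (3.5), (4.5) and (4.6) give

$$
\int_K\omega(|v|)\le C\theta,\qquad\int_K|v|\le C\sqrt{\ell\theta}.
$$

So on $K$ the function $\Delta_i$ is a polynomial of degree less than $k_i$ plus a remainder whose $j$-th derivative is at most $C\ell^{k_i-j}\sqrt{\theta/\ell}$ in absolute value, for $j<k_i$.

Divide $K$ into $2k$ equal parts. Each has $\mu_i$-measure at least $m_i\ell/(4k)$, and so contains a point where

$$
0\le\Delta_i\le C\theta/\ell\le C\ell^{k_i}\sqrt{\theta/\ell}.
$$

Taking alternate parts, we get $k$ such points at mutual distances at least $\ell/(2k)$. Lagrange interpolation bounds the polynomial, and therefore

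$$
|\Delta_i^{(j)}|\le C\ell^{k_i-j}\sqrt{\theta/\ell}\quad\text{on }K,\qquad j<k_i.\tag{4.7}
$$

*3rd step: gluing.* Write $K=(\alpha,\alpha+\ell)$ and set

$$
D=\Big(1-\chi\Big(\frac{s-\alpha}\ell\Big)\Big)\Delta .
$$

Both $0$ and $\Delta_i$ dominate $g_i(\cdot,\bar x)$, hence so does $D_i$. Also $\int_KD\cdot d\mu\le\theta$. By (4.7),

$$
|D_i^{(k_i)}|\le|v_i|+C\sqrt{\theta/\ell}.
$$

Thus Lemma 2.4 applies, with $C\theta$ in place of $\theta$ and with the $\eta$ of Lemma 3.2.

Since $|B|\le C\theta=o(\ell)$, we can choose $a,b\notin B$ in the first and last thirds of $K$. The resulting family $\tilde D$ has zero jet at $a$ and the jet $P^{b,x(b)}$ at $b$. It satisfies

$$
\tilde D_i\ge g_i(\cdot,\bar x),\qquad|\tilde v|\le\eta,\qquad\int_{(a,b)}\tilde D\cdot d\mu+\int_a^b|\tilde v|^2\le C\theta .
$$

Apply Lemma 3.2 to $\tilde D$, backward from $x(b)$. By (3.6) and (4.6) we get an admissible trajectory $\tilde x$ on $[a,b]$ for which $G(a,b)\le C\theta$ and $|\tilde x(a)-\bar x(a)|^2\le C\theta$. Lemma 3.3 and (3.2) give

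$$
-C\theta\le R^+(a,\tilde x(a))\le C\theta+R^-(b,x(b)).
$$

Insert this in (4.3), and use (3.3), (4.6) and $b\ge t+\rho/2$. With $\nu_\varepsilon=\nu((t,t+\rho/2))$ we obtain $R^+(t,y_\varepsilon)\ge\nu_\varepsilon-C\theta$. By the last part of (4.4),

$$
R^+(t,y_\varepsilon)\ge\Big(1-\frac CN\Big)\nu_\varepsilon-\frac CN\,\varepsilon^{2k+1}.\tag{4.8}
$$

For large $N$, part (a) now implies $\nu_\varepsilon\le C\varepsilon^{2k+1}$.

*4th step: passage to the model problem.* We claim that

$$
\liminf\varepsilon^{-2k-1}\nu_\varepsilon\ge\Phi(Q).\tag{4.9}
$$

Take a subsequence realizing this lower limit, and set

$$
Y_i^\varepsilon(\sigma)=\varepsilon^{-k-k_i}\Delta_i(t+\varepsilon\sigma),\qquad v^\varepsilon(\sigma)=\varepsilon^{-k}v(t+\varepsilon\sigma).
$$

Then $v_i^\varepsilon=(Y_i^\varepsilon)^{(k_i)}$. Fix $\Sigma>0$. Eventually $\varepsilon\Sigma<\rho/2$, and the argument for (4.6) gives $\delta=O(\varepsilon^{k+1})$ on $[t,t+\varepsilon\Sigma]$.

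Split $v$ according to whether $|v|\le1$. By (3.5), $v^\varepsilon$ is the sum of a term bounded in $L^2(0,\Sigma)$ and a term of size $O(\varepsilon^k)$ in $L^1(0,\Sigma)$. The initial jet of $Y_i^\varepsilon$ tends to $Q_i$ for $i\in I^*$, and to $0$ otherwise. Along a diagonal subsequence, therefore, $Y^\varepsilon\to Y$ locally uniformly, and $v^\varepsilon$ converges weakly in $L^1_{\rm loc}$ to $v^0=(Y_i^{(k_i)})\in L^2_{\rm loc}$. The initial jets pass to the limit.

Since $m_i>0$, the rescaled support of $\mu_i$ eventually meets any given open interval of $(0,\infty)$. As $Y_i^\varepsilon\ge0$ on that support, we get $Y_i\ge0$. Moreover

$$
\varepsilon^{-2k-1}\int_{(t,t+\varepsilon\Sigma)}\Delta_i\,d\mu_i=\varepsilon^{k_i-k}\Big(m_i\int_0^\Sigma Y_i+o(1)\Big).\tag{4.10}
$$

The left side is nonnegative and bounded, so $Y_i\equiv0$ for $i\notin I^*$. Thus $Y$ is a competitor in (4.2), and $v^0=Y^{(k)}$.

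Let $w:[0,\Sigma]\to\mathbf R^I$ be continuous. In (3.4), at $s=t+\varepsilon\sigma$, take

$$
\pi=-\varepsilon^k\sum_iw_i(\sigma)\nabla\gamma_i(s,x(s)).
$$

By (3.1) and Taylor's formula, uniformly in $\sigma$,

$$
\varepsilon^{-2k}e\ge\langle w,v^\varepsilon\rangle-\tfrac12\langle Aw,w\rangle-o(1).
$$

Integrate, pass to the limit and take the supremum over $w$:

$$
\liminf\varepsilon^{-2k-1}\int_t^{t+\varepsilon\Sigma}e\,ds\ge\tfrac12\int_0^\Sigma\langle A^{-1}v^0,v^0\rangle .
$$

Add (4.10) for $i\in I^*$ and let $\Sigma\to\infty$. This proves (4.9). Combining (4.8) with (4.9) and letting $N\to\infty$ proves (c). □

For one active constraint the answer is explicit. Define

$$
c_k=\inf\Big\{\int_0^\infty\big(Z+\tfrac12(Z^{(k)})^2\big)\ \Big|\ Z\ge0,\ Z(0)=1,\ Z^{(j)}(0)=0\ \ (1\le j<k)\Big\}.
$$

This number is positive. Otherwise a minimizing sequence would converge on $[0,1]$ to the constant $1$ while its integrals tend to $0$.

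**Corollary 4.3.** *Assume (H1)–(H3) and (S). Let $t\in(t_0,T)$ be a time at which exactly one constraint $g$, of order $k$, is active. Suppose that (N$_t$) holds, and that the distribution function of its multiplier has a finite derivative $m=\mu'(t)$, as it does almost everywhere. Then, for $\zeta\in E(t)$ and $\xi=-\langle\nabla g(t,\bar x(t)),\zeta\rangle$,*

$$
\lim_{h\to0^+,\ \zeta'\to\zeta}\frac{V(t,\bar x(t)+h\zeta')-V(t,\bar x(t))+h\langle q(t),\zeta'\rangle}{(h\xi)^{1+\frac1{2k}}}=c_k\,A^{-\frac1{2k}}\,m^{1-\frac1{2k}}.
$$

**Proof.** With $\varepsilon=h^{1/(2k)}$, the points $\bar x(t)+h\zeta'$ have the constant shape $Q=\xi$. Substituting $Y(\sigma)=\xi Z(\sigma/\lambda)$ in (4.2) gives the cost

$$
m\xi\lambda\int Z+\frac{\xi^2\lambda^{1-2k}}{2A}\int(Z^{(k)})^2 .
$$

If $m>0$, take $\lambda^{2k}=\xi/(Am)$. Then $\Phi(Q)=c_km\xi\lambda$, and Theorem 4.2(c) applies. If $m=0$, letting $\lambda\to\infty$ shows that $\Phi(Q)=0$, and parts (a) and (b) give the limit. □

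**Remark 4.4.** The first two constants are

$$
c_1=\frac{2\sqrt2}3,\qquad c_2=\frac8{15}\,72^{1/4}.
$$

The minimizers are $Z=\frac12(\sqrt2-\sigma)_+^2$ and $Z=\frac1{72}(\lambda-\sigma)_+^3(\lambda+3\sigma)$ with $\lambda=72^{1/4}$. In both cases $1+(-1)^kZ^{(2k)}$ is a nonnegative measure on $(0,\infty)$ carried by $\{Z=0\}$. By convexity this suffices for optimality.

**Example 4.5.** Condition (N$_t$) cannot be dropped, and the bound in Theorem 4.2(b) is attained. On $[0,2]$ take

$$
x'=u\in\mathbf R,\qquad L=\tfrac12u^2+x,\qquad g=-x,\qquad x_0=0 .
$$

Put $\varphi(x)=-c_1x_+^{3/2}$ and $\psi(x)=(1-\chi(2x))\varphi(x)$. Then $\psi$ is smooth and $\psi\ge\varphi$, with equality at $0$ and on $[\frac12,\infty)$. The cost of an admissible process from $(t,y)$ equals

$$
\varphi(y)+\tfrac12\int_t^2\big(u-\sqrt{2x}\big)^2ds+(\psi-\varphi)(x(2)).
$$

Hence $\bar x\equiv0$ is optimal, with $q=0$, $d\mu=dt$ and $A=1$. Condition (S) holds because $M(0)=\{0\}$.

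For $t\le1$ and $y\ge0$, the trajectory $x(s)=\frac12(\sqrt{2y}+s-t)^2$ has cost $\varphi(y)$. Therefore $V(t,y)=-c_1y^{3/2}$. An optimal trajectory leaves $\bar x$ at each of these times, and the fractional term in (1.5) appears with the opposite sign.
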